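# Paying Only for Missing Mass in Differentially Private Domain Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The known missing mass guarantees for private set union charge each user for the size of their whole item set. We show that a user can instead be charged only for the items they hold that the output omits. Call a set $V$ *self-supporting* if each of its items passes the threshold test of the Weighted Gaussian Mechanism (WGM) when user $i$ has weight $1/\sqrt{1+|W_i\setminus V|}$ in place of $1/\sqrt{|W_i|}$. We give a near-linear-time private algorithm that releases every self-supporting set with probability one, at a threshold one logarithmic factor above the WGM's. A lower bound for every item of every dataset shows that, up to logarithms in the threshold, this is the largest guarantee that depends on the omitted items only through how many each user holds. As applications, we release the entire vocabulary of any group of users in which every item has polylogarithmically many holders, and we obtain near-tight bounds on how missing mass is distributed across users.

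## 1 Introduction

In differentially private (DP) domain discovery, user $i$ holds a set $W_i$ of items from an unknown universe, and we want to publish as much of $\bigcup_i W_i$ as possible. Dick, Joseph and Raman (2026) measure an output by its *missing mass*, the fraction of user-item pairs that it omits. They show that the WGM recovers every item with about $\sqrt{\Delta}/\epsilon$ holders, where $\Delta=\max_i|W_i|$. The factor $\sqrt\Delta$ appears in all of their upper bounds, because the WGM divides a user's budget among all of that user's items.

Missing mass can also be counted by user: an output $S$ omits $|W_i\setminus S|$ of user $i$'s items. When domain discovery works well, this number is far smaller than $|W_i|$. *Can a user's budget be divided among the missed items only?* The request is circular, since the weights would depend on the output and the output on the weights. Dropping items once they have been released (Swanberg et al., 2023) moves toward the *smallest* solution of this circular condition. That solution can be empty while the largest contains every item.

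**Our Contributions.** We show that the *largest* solution, which we call the weighted core, can be released privately (Theorems 3.3 and 3.4). The guarantee holds with probability one, and its threshold does not depend on the number of users or the size of their union. In the missing mass bounds of Dick et al., it replaces $\Delta$ by the number of rare items per user (Corollary 3.5). On some datasets our algorithm has missing mass $0$, while thresholding any histogram of $\ell_2$ sensitivity one leaves missing mass near $1$.

We then show that these weights are the right ones, item by item (Theorem 3.6). Up to logarithms in the threshold, the weighted core contains every achievable guarantee that only counts the items it omits (Corollary 3.7). The core is the limit of a decreasing iteration, and no fixed finite stage of this iteration can be released privately (Proposition 3.8).

Finally, we study the losses $\sum_i|W_i\setminus S|^p$ for $p\in[0,1]$. They interpolate between the number of users who lose anything and the missing mass. One output is near-optimal for every $p$, and set size has only a logarithmic cost exactly when $p\le1/2$ (Theorems 4.2 and 4.3).

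### 1.1 Related Work

**DP Set Union.** Noisy thresholding goes back to Korolova et al. (2009). Gopi et al. (2020) introduced the WGM and sequential weighting policies. Later work repeats the WGM (Swanberg et al., 2023), reroutes excess weight (Chen et al., 2025), or improves the final test (Harrison and Manurangsi, 2026). Each round of these methods tests a histogram of bounded sensitivity. Another approach looks for a gap in the sorted frequencies (Zhu and Wang, 2022). It avoids $\sqrt\Delta$ when a gap exists, but unrelated users can fill the gap. Our guarantee can only grow when users are added.

**Individual Privacy Charging.** The closest earlier work is by Kaplan, Mansour and Stemmer (2021). Their sparse vector algorithm has error $\tilde O(\sqrt m/\epsilon)$ under the promise that no user affects more than $m$ of the queries that cross the threshold. The idea of charging a user only for such queries is due to them and to related work by Gupta et al. (2010), Cohen and Lyu (2023) and Ghazi et al. (2024). Nikolov and Tang (2026) give a weighted form of target charging. Private peeling has also been used for dense subgraphs and core numbers of graphs on known vertex sets (Nguyen and Vullikanti, 2021; Dhulipala et al., 2025). We apply charging to the *rejections* in an unknown domain. Our guarantee needs neither a promise nor a common value of $m$.

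**Lower Bounds.** We use fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008), which were brought to DP by Bun et al. (2014), with the style of analysis in Dwork et al. (2015). We chain codes of different lengths so that they fit inside the omitted part of a given dataset.

## 2 Preliminaries

### 2.1 Notation

A dataset $W=(W_i)_{i\in[n]}$ consists of finite subsets of a countably infinite universe. We write $N(x)$ for the number of users holding $x$, and set $N=\sum_i|W_i|$, $M=|\bigcup_iW_i|$ and $\Delta=\max_i|W_i|$. We use $a_+=\max\{a,0\}$ and the convention $0^0=0$.

### 2.2 Differential Privacy

Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(Y)\le e^\epsilon Q(Y)+\delta$ and $Q(Y)\le e^\epsilon P(Y)+\delta$ for all events $Y$.

**Definition 2.1** (Dwork et al., 2006). An algorithm is *$(\epsilon,\delta)$-DP* if adding one user to any dataset leaves its output distribution $(\epsilon,\delta)$-close to what it was.

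Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

### 2.3 Private Domain Discovery and Missing Mass

An algorithm is *sound* if it always outputs a subset of $\bigcup_iW_i$.

**Definition 2.2** (Dick et al., 2026). The *missing mass* of $S$ and its $\ell_\infty$ version are
$$\mathrm{MM}(W,S)=\sum_{x\notin S}\frac{N(x)}N,\qquad \mathrm{MM}_\infty(W,S)=\max_{x\notin S}\frac{N(x)}N.$$

## 3 Private Set Union

For a set of items $V$ and a threshold $T>0$, define
$$H_V(x)=\sum_{i:\,x\in W_i}\frac1{\sqrt{|(W_i\setminus V)\cup\{x\}|}},\qquad \Gamma_T(V)=\{x:H_V(x)\ge T\}.$$
Thus $H_V(x)$ is the weight that $x$ would receive from the WGM if the other items of $V$ were free. Up to noise, the WGM releases $\Gamma_T(\emptyset)$. Repeating it $r$ times, and dropping released items each time, releases $\Gamma_T^r(\emptyset)$.

**Definition 3.1.** A set $V$ is *$T$-self-supporting* if $V\subseteq\Gamma_T(V)$, that is, if
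$$\sum_{i:\,x\in W_i}\frac1{\sqrt{1+|W_i\setminus V|}}\ge T\qquad\text{for every }x\in V.$$
The *weighted core* $K_T(W)$ is the union of all $T$-self-supporting sets.

**Lemma 3.2.** $K_T(W)$ is the largest fixed point of $\Gamma_T$, and it is the limit of the decreasing sequence $\Gamma_T^r(\bigcup_iW_i)$. It contains $\Gamma_T^r(\emptyset)$ for every $r$, and it can only grow when users are added.

The proof is in Appendix C.1. The core can be far beyond the reach of histogram methods. Take $n=2\lceil T\rceil$ users and $M$ items, each held by at least half of the users. The core contains all $M$ items. However, a histogram of $\ell_2$ sensitivity one that vanishes on the empty dataset has norm at most $n$, so at most $n^2$ items have weight $1$ or more. The methods above release any other item with probability at most $\delta$. After $r$ rounds, their expected missing mass is at least $1-2r(n^2/M+\delta)$. Our threshold $T$ will be polylogarithmic in $M$ on this dataset.

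### 3.1 The Weighted Erosion Mechanism

The Weighted Erosion Mechanism (WEM) starts with every item and deletes items at random. A user's weight slows the deletion of their items, and this weight falls only when one of those items is deleted. Given a bound $\Delta_0$ on set sizes, let
$$L=\ln\frac2\delta,\qquad \Lambda=\ln\frac{8\Delta_0}\delta,\qquad \sigma=\frac{8\sqrt{L\Lambda}}\epsilon,\qquad T=4\sigma\Lambda=\frac{32\,\Lambda^{3/2}L^{1/2}}{\epsilon}. \tag{1}$$
For speed we round the weights to powers of two. Put $w(m)=2^{-\lceil\log_4(m+1)\rceil}$, so that
$$\tfrac12(m+1)^{-1/2}\le w(m)\le(m+1)^{-1/2}.$$

> **Algorithm 1: Weighted Erosion Mechanism**
>
> **Input:** Dataset $W$, privacy parameters $(\epsilon,\delta)$, size bound $\Delta_0$.
>
> 1. Discard all users with more than $\Delta_0$ items. Initialize $S$ to the union of the remaining sets.
> 2. For $x\in S$, maintain $\widetilde H_S(x)=\sum_{i:\,x\in W_i}w(|W_i\setminus S|)$.
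> 3. For one unit of continuous time, delete each $x\in S$ at the current rate
> $$r_W(x,S)=\Lambda\,e^{-\widetilde H_S(x)/\sigma}\cdot\mathbf 1\{\widetilde H_S(x)<T/2\}.$$
>
> **Output:** $S$.

**Theorem 3.3.** The WEM is sound and $(\epsilon,\delta)$-DP. With unit-cost real arithmetic and exponential sampling, it runs in time $O(n+N\log(2\Delta_0)\log(2M))$.

The proof is in Appendix B. Apart from two rare events, an added user only rescales the waiting times between successive deletions of their own items. The $j$th waiting time is rescaled by at most $e^{1/(\sigma\sqrt j)}$, however many items the user holds.

### 3.2 Upper Bounds on Missing Mass

In our upper bounds, $T$ is given by (1) and we assume $\Delta\le\Delta_0$. Otherwise they apply to the dataset of retained users. Any $\Delta_0$ polynomial in $1/\delta$ gives $T=O(\log^2(2/\delta)/\epsilon)$, so the bound can be very loose.

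**Theorem 3.4.** For every dataset $W$, the output of the WEM contains $K_T(W)$ with probability one.

For comparison, the WGM's threshold is of order $\sqrt{L\Lambda}/\epsilon$, which is $T/\Lambda$ up to a constant. Theorem 3.4 and the next corollary are proved in Appendix C.2.

**Corollary 3.5.** Let $m$ be any integer such that each user holds at most $m$ items of frequency below $T\sqrt{m+1}$. With probability one, the output $S$ of the WEM satisfies
$$\mathrm{MM}_\infty(W,S)\le\frac{T\sqrt{m+1}}N .$$
Suppose also that $W$ is $(C,s)$-Zipfian with $s>1$, meaning that its $r$th largest frequency is at most $CNr^{-s}$. Then
$$\mathrm{MM}(W,S)\le\frac{s\,C^{1/s}}{s-1}\left(\frac{T\sqrt{m+1}}N\right)^{\frac{s-1}s}.$$

The algorithm does not know $m$. The choice $m=\Delta$ is always valid and, for fixed $s$, recovers the upper bounds of Dick et al. up to logarithms. When $m$ is polylogarithmic, we obtain the rate $(\epsilon N)^{-(s-1)/s}$ of their lower bound, which was proved with single-item users.

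The core also includes what any group of users could obtain alone. Suppose that within some group, every item that appears at all appears at least $T$ times. This is item-level $T$-anonymity (Terrovitis et al., 2008). The group's vocabulary is then self-supporting, so the WEM releases all of it, whatever the other users hold.

We can also replace each $W_i$ by its nonempty subsets of size at most $q$. This gives the same statement for itemsets, with a threshold polynomial in $q\log\Delta$. The WGM's guarantee requires about $\binom{\Delta}{q}^{1/2}$ holders.

### 3.3 Lower Bounds

Say that $(W,V)$ and $(W',V')$ are *alike via $\varphi$* if the two datasets have the same users, $\varphi:V\to V'$ is a bijection, and
$$\varphi(W_i\cap V)=W_i'\cap V'\quad\text{and}\quad|W_i'|=|W_i|\qquad\text{for all }i.$$
In words, the items of $V$ are renamed, and each user's other items are replaced by equally many items outside $V'$.

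**Theorem 3.6.** Let $\mathcal A$ be sound and $(\epsilon,\delta)$-DP. For every dataset $W$, every $V\subseteq\bigcup_iW_i$ and every $x\in V$, there is a pair $(W',V')$, alike to $(W,V)$ via some $\varphi$, such that
$$\mathbb P[\varphi(x)\in\mathcal A(W')]\le65\,\epsilon\,H_V(x)+7\,\delta\,N(x).$$

A *guarantee* $G$ assigns a set $G(W)\subseteq\bigcup_iW_i$ to each dataset with $\Delta\le\Delta_0$. Call it *tail-blind* if $V'\subseteq G(W')$ whenever $(W',V')$ is alike to $(W,G(W))$. Such a guarantee may depend in any way on who holds the promised items, but it only counts the remaining ones. Frequency thresholds, the sets $\Gamma_T^r(\emptyset)$ and the core $K_T$ are all tail-blind.

**Corollary 3.7.** Let $G$ be tail-blind. Suppose that some sound $(\epsilon,\delta)$-DP algorithm releases each item of $G(W)$ with probability at least $1/2$, for every $W$. Then for every $W$ with $n\le1/(28\delta)$,
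$$G(W)\subseteq K_{1/(260\epsilon)}(W).$$

So, up to logarithms in the threshold, one tail-blind guarantee contains all the others on every dataset. The restriction to tail-blind guarantees matters: a gap test, for example, can do better on particular datasets by using the arrangement of the omitted items.

One might hope to stop the iteration of Lemma 3.2 early and release more. This is impossible.

**Proposition 3.8.** Let $r\ge1$ be an integer, let $T\ge1$ be arbitrary, and put $h=r\lceil T\rceil$. For every sound $(\epsilon,\delta)$-DP algorithm, there is a dataset with $h$ users and at most $1600h^3$ items on which some item of $\Gamma_T^r(\bigcup_iW_i)$ is released with probability at most $1/6+\pi h\delta$.

These three results are proved in Appendix D.

## 4 Applying the Weighted Erosion Mechanism

We now measure how the missing mass falls on individual users. No assumption on the frequencies is needed.

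### 4.1 Missing Mass across Users

**Definition 4.1.** For $p\in[0,1]$, the *user missing mass* of $S$ is $\mathrm{UM}_p(W,S)=\sum_i|W_i\setminus S|^p$.

At $p=1$ this is $N\cdot\mathrm{MM}(W,S)$. At $p=0$ it is the number of users whose set is not contained in $S$.

**Theorem 4.2.** With probability one, the output $S$ of the WEM satisfies, for all finite sets $V$ and all $p\in[0,1]$ at once,
$$\mathrm{UM}_p(W,S)\le\mathrm{UM}_p(W,S\cap V)\le\mathrm{UM}_p(W,V)+T\,|V|\,\Delta^{(p-1/2)_+}.$$

The proof is in Appendix C.3. The WGM has no such guarantee. Let all users share $\Delta-1$ items, and give each of $k\ge\Delta$ further items to its own $\lfloor\sqrt\Delta\rfloor$ users. These $k$ items have weight at most $1$, so the WGM leaves $\Omega(k\sqrt\Delta)$ users incomplete in expectation. The WEM leaves at most $2kT$.

The dependence on $|V|$, $\Delta$ and $\epsilon$ is optimal up to logarithms for every $p$.

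**Theorem 4.3.** Let $1\le\Delta\le k$, $p\in[0,1]$, $\epsilon\le1/40$ and $\delta\le\epsilon/\sqrt\Delta$. For every sound $(\epsilon,\delta)$-DP algorithm $\mathcal A$, there is a dataset $W$ with at most $k$ distinct items and at most $\Delta$ items per user such that
$$\mathbb E[\mathrm{UM}_p(W,\mathcal A(W))]\ge\frac{k\,\Delta^{(p-1/2)_+}}{640\,\epsilon}.$$

The proof is in Appendix D.4.

### 4.2 Private $k$-Covering Set

The $k$-hitting set problem asks for $k$ items that meet many users' sets. Its counterpart asks for $k$ items that *contain* many users' sets. Let $\mathrm{Cov}(W,S)=n-\mathrm{UM}_0(W,S)$, and let $\mathrm{Opt}(W,k)$ be its maximum over $|S|\le k$.

We use the two-stage scheme of Dick et al. First run the WEM with budget $(\epsilon/2,\delta)$ to get a domain $D$. Then run the exponential mechanism (McSherry and Talwar, 2007) with budget $\epsilon/2$ and score $\mathrm{Cov}$ over the subsets of $D$ of size at most $k$. The second stage is not computationally efficient.

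**Corollary 4.4.** This algorithm is sound and $(\epsilon,\delta)$-DP. With probability at least $1-\beta$, its output $S$ satisfies
$$\mathrm{Cov}(W,S)\ge\mathrm{Opt}(W,k)-2kT-\frac4\epsilon\left(k\ln(M+1)+\ln\frac1\beta\right).$$

The proof is in Appendix C.3. By Theorem 4.3 with $p=0$, an additive loss of order $k/\epsilon$ is unavoidable.

## 5 Future Directions

We have not optimized constants or run experiments. With the constants in (1), the WGM is preferable for small sets, and the two mechanisms can be run side by side. It is open whether the extra factor $\Lambda$ in our threshold is needed. We also do not know whether the vocabulary of an anonymous group can be released with no dependence on $\Delta_0$ at all.

## A Useful Inequalities

A *deletion process* on a finite set $X$ starts at $S_0=X$. In state $S$, it deletes each $x\in S$ at a rate $r(x,S)\ge0$. Its trajectory on $[0,1]$ is the list of times and items $(t_l,x_l)$ of the deletions, and has density
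$$\prod_l r(x_l,S_{t_l-})\cdot\exp\Big(-\int_0^1\sum_{x\in S_t}r(x,S_t)\,dt\Big). \tag{2}$$

**Lemma A.1.** Let $P$ be the trajectory law of a deletion process, let $B\subseteq X$, and let $a_0,\dots,a_{|B|-1}\ge0$. Let $P^\circ$ be the law obtained by multiplying $r(x,S)$ by $e^{-a_{|B\setminus S|}}$ for each $x\in B\cap S$. If $|\alpha|\ge1$ and $|\alpha|a_j\le1/2$ for all $j$, then
$$\mathbb E_P\Big[\Big(\frac{dP^\circ}{dP}\Big)^\alpha\Big]\le\exp\Big(\frac32\alpha^2\sum_ja_j^2\Big).$$

*Proof.* Let $\chi_j$ indicate that at least $j+1$ items of $B$ are deleted, and let
$$E_j=\int_0^1\mathbf 1\{|B\setminus S_t|=j\}\sum_{x\in B\cap S_t}r(x,S_t)\,dt.$$
For a positive vector $c$, let $P_c$ be the law with multipliers $c_j$ in place of $e^{-a_j}$. It has the same null sets as $P$, and (2) gives
$$\frac{dP_c}{dP}=\prod_jc_j^{\chi_j}e^{(1-c_j)E_j}.$$
Put $z_j=\alpha(1-e^{-a_j})$ and $c_j=1-z_j$. Then $|z_j|\le|\alpha|a_j\le1/2$, so $c_j>0$, and
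$$\Big(\frac{dP^\circ}{dP}\Big)^\alpha=\frac{dP_c}{dP}\prod_j\Big(\frac{e^{-\alpha a_j}}{1-z_j}\Big)^{\chi_j}.$$
We have $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, and $|z_j-\alpha a_j|\le|\alpha|a_j^2/2$. Hence
$$\ln\frac{e^{-\alpha a_j}}{1-z_j}\le\frac{|\alpha|a_j^2}2+\alpha^2a_j^2\le\frac32\alpha^2a_j^2.$$
The claim follows because $\mathbb E_P[dP_c/dP]=1$. ∎

**Lemma A.2.** If $P,Q$ are $(\epsilon,\delta)$-close and $Z$ takes values in $[-a,b]$ with $a,b\ge0$, then
$$\mathbb E_PZ\le\mathbb E_QZ+(e^\epsilon-1)\,\mathbb E_Q|Z|+\delta(a+b).$$

*Proof.* Integrating tail probabilities gives $\mathbb E_PZ_+\le e^\epsilon\mathbb E_QZ_++\delta b$ and $\mathbb E_P(-Z)_+\ge e^{-\epsilon}\mathbb E_Q(-Z)_+-\delta a$. Subtract, and use $1-e^{-\epsilon}\le e^\epsilon-1$. ∎

## B Privacy Analysis of the Weighted Erosion Mechanism

*Proof of Theorem 3.3.* Soundness is immediate. Let $W^+$ be $W$ with one more user, whose set is $B$. Step 1 acts on each user separately, so we may assume that all sets have size at most $\Delta_0$. Put $X=B\cup\bigcup_iW_i$ and $\gamma=\Delta_0e^{-\Lambda}=\delta/8$. Below, $\widetilde H$ is always computed from $W$. We compare three deletion processes on $X$:

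- $P$ has rates $r_W$.
- $P^\circ$ is obtained from $P$ as in Lemma A.1, with $a_j=w(j)/\sigma$.
- $P^+$ has rates $r_{W^+}$, so its final state is the output on $W^+$.

**The output on $W$ versus $P$.** Under $P$, the items of $\bigcup_iW_i$ evolve exactly as in the WEM on $W$. There are at most $\Delta_0$ other items, and each is deleted at rate $\Lambda$. All of them are gone by time $1$ except with probability $\gamma$. So the final state of $P$ is within total variation distance $\gamma$ of the output on $W$.

**$P$ versus $P^\circ$.** We have $a_j\le1/\sigma\le\epsilon/(8L)$ and
$$\sum_ja_j^2\le\frac{1+\ln\Delta_0}{\sigma^2}\le\frac\Lambda{\sigma^2}=\frac{\epsilon^2}{64L}.$$
Let $R=dP^\circ/dP$ and $\lambda=2L/\epsilon\ge1$. Both $\alpha=\lambda+1$ and $\alpha=-\lambda$ satisfy $1\le|\alpha|\le4L/\epsilon$. For these values, Lemma A.1 gives $\mathbb E_PR^\alpha\le e^{3L/8}\le e^L$. By Markov's inequality,
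$$P^\circ[R>e^\epsilon]\le e^{-\lambda\epsilon}\,\mathbb E_PR^{\lambda+1}\le\frac\delta2,\qquad P[R<e^{-\epsilon}]\le e^{-\lambda\epsilon}\,\mathbb E_PR^{-\lambda}\le\frac\delta2.$$
Thus $P$ and $P^\circ$ are $(\epsilon,\delta/2)$-close.

**$P^\circ$ versus $P^+$.** The two rates for $x$ in state $S$ differ only if $x\in B$ and
$$\widetilde H_S(x)<T/2\le\widetilde H_S(x)+w(|B\setminus S|).$$
In that case the rate under $P^+$ is $0$. The rate under $P^\circ$ is at most $\Lambda e^{-T/(2\sigma)}=\Lambda e^{-2\Lambda}\le e^{-\Lambda}$. Couple the two processes to make the same deletions until one of these extra deletions occurs. They separate at rate at most $\gamma$, so their total variation distance is at most $\gamma$.

Combining the three comparisons, the two outputs are $(\epsilon,\delta/2+(1+e^\epsilon)\gamma)$-close. This proves privacy, since $(1+e)/8<1/2$.

**Running time.** Keep one exponential clock per item in a priority queue, and resample a clock whenever its rate changes. Updating the counters $|W_i\setminus S|$ takes $O(N)$ steps in total. User $i$ changes weight $O(\log(2\Delta_0))$ times, and each change affects at most $|W_i|$ clocks. Each queue operation takes time $O(\log(2M))$. ∎

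## C Missing Proofs

### C.1 Proof of Lemma 3.2

$H_V(x)$ is nondecreasing in $V$, so $\Gamma_T$ is monotone. Write $K=K_T(W)$. Every self-supporting $V$ satisfies $V\subseteq\Gamma_T(V)\subseteq\Gamma_T(K)$, so $K\subseteq\Gamma_T(K)$. Applying $\Gamma_T$ shows that $\Gamma_T(K)$ is self-supporting, and hence $\Gamma_T(K)=K$. Every fixed point is self-supporting, so $K$ is the largest one.

Iterating $\Gamma_T$ on $\emptyset\subseteq K\subseteq\bigcup_iW_i$ gives $\Gamma_T^r(\emptyset)\subseteq K\subseteq\Gamma_T^r(\bigcup_iW_i)$. The last sequence decreases to a fixed point, which must be $K$. Finally, adding a user cannot decrease $H_V(x)$. ∎

### C.2 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Initially $K=K_T(W)\subseteq S$. In any state $S\supseteq K$, every $x\in K$ has
$$\widetilde H_S(x)\ge\tfrac12H_S(x)\ge\tfrac12H_K(x)\ge T/2,$$
so its deletion rate is zero. Hence there is no first deletion from $K$. ∎

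*Proof of Corollary 3.5.* Let $\tau=T\sqrt{m+1}$ and $V=\{x:N(x)\ge\tau\}$. Every $x\in V$ has $H_V(x)\ge\tau/\sqrt{m+1}=T$. So $V\subseteq K_T(W)\subseteq S$, which proves the first bound. For Zipfian $W$,
$$N\cdot\mathrm{MM}(W,S)\le\sum_{r\ge1}\min\{\tau,CNr^{-s}\}\le\int_0^\infty\min\{\tau,CNr^{-s}\}\,dr=\frac s{s-1}(CN)^{1/s}\tau^{\frac{s-1}s}.\qquad∎$$

### C.3 Proofs of Theorem 4.2 and Corollary 4.4

*Proof of Theorem 4.2.* Start with $V'=V$. While some $x\in V'$ has $H_{V'}(x)<T$, delete it. Write $m_i=|W_i\setminus V'|$ just before such a deletion. Holders of $x$ have $m_i+1\le\Delta$, and $m^p\ge m(m+1)^{p-1}$ for all integers $m\ge0$. So the deletion increases $\mathrm{UM}_p(W,V')$ by
$$\sum_{i:\,x\in W_i}\big((m_i+1)^p-m_i^p\big)\le\sum_{i:\,x\in W_i}(m_i+1)^{p-1}\le\Delta^{(p-1/2)_+}H_{V'}(x)\le T\Delta^{(p-1/2)_+}.$$
After at most $|V|$ deletions, $V'$ is self-supporting. Then $V'\subseteq S\cap V$ by Theorem 3.4. Both inequalities follow because $\mathrm{UM}_p(W,\cdot)$ is nonincreasing. ∎

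*Proof of Corollary 4.4.* Soundness is inherited from the WEM, and privacy follows by composition. Halving $\epsilon$ doubles the threshold in (1). Apply Theorem 4.2 with $p=0$ to an optimal set $V$. It gives $\mathrm{Cov}(W,D\cap V)\ge\mathrm{Opt}(W,k)-2kT$.

The score $\mathrm{Cov}$ has sensitivity one. With budget $\epsilon/2$ and $Q$ candidates, the exponential mechanism loses at most $(4/\epsilon)\ln(Q/\beta)$ with probability $1-\beta$. Here $Q\le(M+1)^k$. ∎

## D Lower Bounds

### D.1 Chained Fingerprinting Codes

Let $I$ be a finite set of users, partitioned into possibly empty classes $I_0,\dots,I_J$. Let $\lambda_0,\dots,\lambda_J>0$, and let $d\ge\sum_j\lambda_j$ be an integer. Draw *columns* $A_1,\dots,A_d\subseteq I$ independently, as follows.

- A column has *type* $j$ with probability $\lambda_j/d$. With the remaining probability it has no type and is empty.
- A column of type $j$ draws a bias $b\in(0,1)$ with density $1/(\pi\sqrt{b(1-b)})$. It contains all classes above $j$ and no class below $j$. It contains each member of $I_j$ independently with probability $b$.

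Introduce new items $y_1,\dots,y_d$, and give $y_c$ to exactly the users in $A_c$. Each user $i\in I$ may also hold other items, chosen as a function of $\{c:i\in A_c\}$. There may be further users, whose sets are independent of the columns.

Fix a sound $(\epsilon,\delta)$-DP algorithm $\mathcal A$. For $A\subseteq I$, let $\rho(A)$ be the probability that $\mathcal A$ releases $y_c$ when $c$ is uniform in $[d]$, column $c$ is set to $A$, and everything else is drawn as above. Let $g_j(b)$ be the mean of $\rho(A)$ over a column $A$ of type $j$ and bias $b$. This is a polynomial in $b$.

**Lemma D.1.** For every $j$ and every $u\in[0,1]$,
$$g_j(u)-g_j(0)\le\pi|I_j|\left(\frac{e^\epsilon-1}{\sqrt{\lambda_j}}+\delta\right).$$
Moreover $g_J(0)=0$, and $\rho(I)$ is at most the sum of these bounds over $j$.

*Proof.* Fix $j$ and $u$. For $i\in I_j$, define
$$\xi_{c,i}=\frac{\mathbf 1\{i\in A_c\}-b_c}{\sqrt{b_c(1-b_c)}}$$
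if column $c$ has type $j$ and bias $b_c\le u$, and $\xi_{c,i}=0$ otherwise. Put $Z_i(S)=\sum_{c:\,y_c\in S}\xi_{c,i}$, and let $S$ be the output of $\mathcal A$. Differentiating the product measure gives
$$g_j'(b)=\mathbb E\Big[\rho(A)\sum_{i\in I_j}\frac{\mathbf 1\{i\in A\}-b}{b(1-b)}\Big].$$
Since the columns are independent,
$$\sum_{i\in I_j}\mathbb EZ_i(S)=\lambda_j\int_0^u\frac{g_j'(b)\sqrt{b(1-b)}}{\pi\sqrt{b(1-b)}}\,db=\frac{\lambda_j}\pi\big(g_j(u)-g_j(0)\big). \tag{3}$$

Let $S^{-i}$ be the output with user $i$ removed. Given the types, the biases and $S^{-i}$, the variables $(\xi_{c,i})_c$ are independent with mean zero. Their variance is at most $1$ for columns of type $j$, and they vanish for other columns. There are $\lambda_j$ columns of type $j$ in expectation, so
$$\mathbb EZ_i(S^{-i})=0,\qquad\mathbb E|Z_i(S^{-i})|\le\sqrt{\lambda_j},\qquad\mathbb E\sum_c|\xi_{c,i}|\le\lambda_j.$$
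Now condition on the types, the biases and the whole dataset, and apply Lemma A.2 to $S$ and $S^{-i}$. The function $Z_i$ takes values in an interval that contains $0$ and has length $\sum_c|\xi_{c,i}|$. Averaging gives
$$\mathbb EZ_i(S)\le(e^\epsilon-1)\sqrt{\lambda_j}+\delta\lambda_j.$$
With (3), this proves the first claim.

Soundness gives $g_J(0)=\rho(\emptyset)=0$. Also $g_0(1)=\rho(I)$, and $g_j(1)=\rho(I_j\cup\dots\cup I_J)=g_{j-1}(0)$ for $j\ge1$. So the bounds for $u=1$ telescope. ∎

### D.2 Lower Bounds for Set Union

*Proof of Theorem 3.6.* Let $I$ be the set of holders of $x$, and put $d_i=1+|W_i\setminus V|$. Let $I_j=\{i\in I:2^j\le d_i<2^{j+1}\}$, and let $J$ index the last nonempty class. Draw columns with $\lambda_j=2^j/18$ and $d=2^J$.

Build $W'$ as follows. Users outside $I$ are unchanged. User $i\in I$ holds $(W_i\cap V)\setminus\{x\}$ and the items $y_c$ with $i\in A_c$. If this set has fewer than $|W_i|$ items, pad it to that size with new items reserved for user $i$.

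For $i\in I_j$ we have $1/\sqrt{\lambda_j}\le6/\sqrt{d_i}$. Lemma D.1 therefore gives
$$\rho(I)\le6\pi(e^\epsilon-1)H_V(x)+\pi\delta N(x).$$

Consider the experiment that defines $\rho(I)$, in which a uniform column $c$ is set to $I$. Let $F$ be the event that, for every $j$, fewer than $2^j$ of the other columns have type at most $j$. This count is binomial with mean below $2^j/9$. A binomial variable with mean $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$. Hence
$$\mathbb P[F\text{ fails}]\le\sum_{j\ge0}(e/9)^{2^j}\le\sum_{a\ge1}3^{-a}=\frac12.$$

A user $i\in I_j$ belongs only to columns of type at most $j$, apart from column $c$. On $F$, this user is therefore in at most $2^j\le d_i$ columns, and so $|W_i'|=|W_i|$. Let $\varphi$ send $x$ to $y_c$ and fix the rest of $V$. On $F$, the pair $(W',\varphi(V))$ is alike to $(W,V)$ via $\varphi$.

Since $\mathbb P[F]\ge1/2$, some outcome in $F$ has $\mathbb P[y_c\in\mathcal A(W')]\le2\rho(I)$. To finish, use $e^\epsilon-1\le(e-1)\epsilon$, $12\pi(e-1)<65$ and $2\pi<7$. ∎

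*Proof of Corollary 3.7.* Let $V=G(W)$ and $x\in V$, and take $(W',V')$ from Theorem 3.6. Since $G$ is tail-blind, $\varphi(x)\in G(W')$. Therefore
$$\tfrac12\le65\epsilon H_V(x)+7\delta n\le65\epsilon H_V(x)+\tfrac14.$$
So $H_V(x)\ge1/(260\epsilon)$ for all $x\in V$, and $V$ is self-supporting at this threshold. ∎

### D.3 Lower Bound for Finite Iterates

*Proof of Proposition 3.8.* Use users $1,\dots,h$, with $I_j=\{j+1\}$, $\lambda_j=1600h^2$ and $d=1600h^3$. Users hold no items other than the $y_c$. Lemma D.1 gives
$$\rho(I)\le\pi h\left(\frac2{40h}+\delta\right)\le\frac16+\pi h\delta.$$
Fix an outcome $(W,c)$ of the experiment defining $\rho(I)$ in which $y_c$ is released with at most this probability. Every column is a suffix of $[h]$, so $y_c\in W_1\subseteq\dots\subseteq W_h$.

Let $t=\lceil T\rceil$. If $V\supseteq W_a$ with $a\ge t$, then users $1,\dots,a$ hold nothing outside $V$. Each item of $W_{a-t+1}$ is held by at least $t$ of them, so $\Gamma_T(V)\supseteq W_{a-t+1}$. Starting from $a=rt$ and repeating $r$ times gives $\Gamma_T^r(\bigcup_iW_i)\supseteq W_r\ni y_c$. ∎

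### D.4 Lower Bound for User Missing Mass

*Proof of Theorem 4.3.* Let $d=\Delta$ if $p>1/2$, and $d=1$ otherwise. Put $h=\lfloor\sqrt d/(40\epsilon)\rfloor\ge\sqrt d/(80\epsilon)$. Form $\lfloor k/d\rfloor\ge k/(2d)$ independent blocks, each with its own $h$ users and $d$ items. Draw each block as in Appendix D.1, with a single class and $\lambda_0=d$.

For any one block, Lemma D.1 gives
$$g_0(u)\le\pi h\left(\frac{2\epsilon}{\sqrt d}+\delta\right)\le\frac{3\pi}{40}<\frac14\qquad\text{for all }u\in[0,1].$$
So at most $d/4$ of the block's items are released in expectation, and each accounts for at most $h$ user-item pairs. The mean bias is $1/2$, so the block has $hd/2$ pairs in expectation. The expected number of missed pairs is therefore at least $hd/4$.

Since $m^p\ge d^{p-1}m$ for $0\le m\le d$, summing over the blocks gives
$$\mathbb E[\mathrm{UM}_p(W,\mathcal A(W))]\ge\frac k{2d}\cdot\frac{\sqrt d}{80\epsilon}\cdot\frac{d^p}4=\frac{k\,d^{p-1/2}}{640\,\epsilon}.$$
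Some realization of $W$ attains at least this value. ∎
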